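# Tight complexity of stochastic SQP methods that never skip the normal step, under uniformly constant-rank constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study step decomposition (Byrd–Omojokun) methods for minimizing a smooth stochastic objective subject to deterministic equality constraints. O'Neill and Tang obtained $\mathcal O(\epsilon_L^{-4})$ complexity in the gradient of the Lagrangian when the merit parameter stays above some $\tau>0$, and no bound otherwise. We consider all methods that draw one gradient estimate per iteration and always take a normal step of length $\mathcal O(\|J^Tc\|)$ with Cauchy decrease. Their tangential steps are arbitrary. If the nonzero singular values of the Jacobian $J$ are bounded away from zero everywhere, the dimension-free complexity of this class is
$$\Theta\big(\epsilon_c^{-2}+\min\{\tau^{-1}\epsilon_L^{-4},\ \epsilon_L^{-8}\}\big),\qquad 0\le\tau\le1,$$
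where $\epsilon_c$ is the tolerance on $\|J^Tc\|$. Without a merit parameter bound, the unconstrained complexity is therefore squared. The same happens with exact gradients. The lower bound uses feasible problems with two constraints and bounded noise. When the noise has a bounded fourth moment, the method of O'Neill and Tang attains the bound with a longer tangential step. If both the singular value bound and the merit parameter bound are dropped, an infeasible example in three variables defeats every choice of tangential steps.

## 1. Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$
where $c:\mathbb R^n\to\mathbb R^m$ and its Jacobian $J$ can be evaluated, while $\nabla f$ is seen only through unbiased estimates. Redundant equations, such as those produced by discretizing a physical law, can make $J$ rank deficient.

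Penalty methods handle such degeneracy by merging $f$ and $c$ into one function. Their complexity has been bounded under a feasible start [9] or an error bound [10]. Stochastic sequential quadratic programming (SQP) was first analyzed for Jacobians of full rank [4, 12]. Berahas, Curtis, O'Neill and Robinson [3] allowed rank deficiency by using the Byrd–Omojokun decomposition [11]. A normal step reduces the linearized violation, and a tangential step in the null space of $J$ reduces the objective.

O'Neill and Tang [13] gave complexity bounds for this decomposition. Their inexact two-stepsize method, ITSQP, reaches $\|J^Tc\|\le\epsilon_c$ in $\mathcal O(\epsilon_c^{-2})$ iterations. If the merit parameter has a positive lower bound, it also brings the gradient of the Lagrangian below $\epsilon_L$ in $\mathcal O(\epsilon_L^{-4})$ iterations. Otherwise their table has no first-order guarantee. To our knowledge, the best lower bound available for such methods is the unconstrained one, $\Omega(\epsilon_L^{-4})$ [2].

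This leaves open whether a better analysis, or a better tangential step, could remove the merit parameter assumption at no cost. We show that neither can, and we determine the cost.

### 1.1. Contributions

Our results concern the class defined in Section 2.1, whose members take a Cauchy-type normal step at every iteration. For noise variance $M$, the complexity of unconstrained optimization [2, 6, 8] is of order
$$N:=\epsilon_L^{-2}+M\epsilon_L^{-4}.$$
We write $\tau=0$ when no merit parameter bound is assumed.

- **Lower bound.** Every method in the class, randomized or not, needs $\Omega(N\min\{N,1/\tau\})$ iterations in sufficiently high dimension (Theorem 3.6). The hard problems are feasible and have no infeasible stationary point. Their Jacobian has rank one everywhere, with singular value in $[\sqrt3/2,3]$.
- **Matching upper bound.** Suppose the nonzero singular values of $J$ are bounded away from zero everywhere. Then the lower bound is attained for each fixed $M\ge0$, together with $\mathcal O(\epsilon_c^{-2})$ infeasibility complexity (Corollary 4.5). If $M>0$ and the noise has a bounded fourth moment, ITSQP attains it with tangential stepsize of order $\min\{K^{-1/4},(\tau K)^{-1/2}\}$, where $K$ is the iteration budget.
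- **Without the singular value bound.** On a smooth infeasible problem with $\tau=0$, no method in the class becomes approximately stationary from an open set of starting points (Theorem 5.1).

| Assumptions | Bound in [13] | This paper, for the whole class |
|---|---|---|
| singular value bound, $\tau>0$ | $\mathcal O(\tau^{-2}\epsilon_L^{-4})$ | $\Theta(\min\{\tau^{-1}\epsilon_L^{-4},\epsilon_L^{-8}\})$ |
| singular value bound, $\tau=0$ | none | $\Theta(\epsilon_L^{-8})$ |
| singular value bound, $\tau=0$, exact gradients | none | $\Theta(\epsilon_L^{-4})$ |
| no singular value bound, $\tau=0$ | none | no joint guarantee exists |

*Table 1. Iteration complexity in $\epsilon_L$. The factor $\tau^{-2}$ is read from [13, Corollary 3.13] for an infeasible start. That result does not need the singular value bound.*

These are limits of the class and not of problem (1.1). For $\epsilon_c=\epsilon_L=\epsilon$, consider the stochastic gradient method on $f+\varrho\|c\|^2$, with $\varrho$ of order $1/\epsilon$. The smoothness constant and the initial gap are both $\mathcal O(1/\epsilon)$, so by [8] it reaches both tolerances in $\mathcal O(\epsilon^{-6})$ iterations. When $\tau=0$ and $M>0$, this beats the worst case of every method in the class.

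Several ingredients come from earlier work. Chain functions with a soft projection are due to Carmon et al. [6], and placing noise on the next link is due to Arjevani et al. [2]. Hiding a sign vector behind biased coins follows [1]. We recall a 2026 preprint of J. Jin on the unconstrained bound with bounded noise. We have not verified that reference, and we claim no novelty for the unconstrained case.

Successive independent hard instances appear in nonstationary optimization [5]. The lag behind a moving target also limits two-time-scale stochastic approximation [14]. Here the problem is fixed, and the method's own normal steps create the drift.

### 1.2. Organization

Section 2 gives the assumptions and the class of methods. Section 3 proves the lower bound and Section 4 the matching upper bounds. Section 5 removes the singular value bound, and Section 6 concludes.

### 1.3. Notation

Norms are Euclidean, and $A^+$ is the pseudoinverse of $A$. We put $\psi=\frac12\|c\|^2$, so that $\nabla\psi=J^Tc$. The orthogonal projectors onto $\mathrm{Null}(J(x))$ and $\mathrm{Range}(J(x))$ are $P(x)$ and $\Pi(x)$. A subscript $k$ means evaluation at the iterate $x_k$, and $a_k:=\|J_k^Tc_k\|$. We write $\mathbb E_k$ for expectation given the history up to $x_k$, and we set $1/0=\infty$.

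## 2. Problem Statement and Algorithm Description

**Assumption 2.1.** The functions $f$ and $c$ are continuously differentiable on $\mathbb R^n$, with
$$f(x_0)-\inf f\le\Delta,\qquad\|\nabla f\|\le\kappa_g,\qquad\|c\|\le\kappa_c,\qquad\|J\|\le\kappa_J.$$
The maps $\nabla f$ and $J$ are Lipschitz with constants $L$ and $\Gamma$.

**Assumption 2.2.** The gradient estimates satisfy $\mathbb E_k[g_k]=\nabla f_k$ and $\mathbb E_k\|g_k-\nabla f_k\|^2\le M$.

**Assumption 2.3.** For every $x\in\mathbb R^n$, each nonzero singular value of $J(x)$ is at least $\bar\sigma>0$.

Assumption 2.3 permits rank deficiency. It is the global form of [13, Assumption 4.2], which is imposed there only at the iterates.

We call $x$ *$(\epsilon_c,\epsilon_L)$-stationary* if
$$\|J(x)^Tc(x)\|\le\epsilon_c\qquad\text{and}\qquad\|P(x)\nabla f(x)\|=\min_y\|\nabla f(x)+J(x)^Ty\|\le\epsilon_L.$$
Because of the minimum, our lower bounds hold for every choice of multipliers. When the matrix $H_k$ of [13] is the identity, the residual used there exceeds $\|P_k\nabla f_k\|$ by at most $\mathcal O(a_k)$. Our upper bounds therefore also apply to that residual.

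### 2.1. Step computation and algorithm

Fix $0<\kappa\le\omega$. A vector $v\in\mathrm{Range}(J(x)^T)$ is an *admissible normal step* at $x$ if
$$\|v\|\le\omega\|J^Tc\|\qquad\text{and}\qquad\|c\|\,(\|c\|-\|c+Jv\|)\ge\kappa\|J^Tc\|^2.\tag{2.1}$$
By the Cauchy–Schwarz inequality, such a step satisfies
$$-v^TJ^Tc\ \ge\ \|c\|\,(\|c\|-\|c+Jv\|)\ \ge\ \kappa\|J^Tc\|^2.\tag{2.2}$$

**Algorithm 2.1 (step decomposition framework).** For $k=0,1,\dots$:

1. Receive a gradient estimate $g_k$ at $x_k$.
2. Choose an admissible normal step $v_k$ and any $u_k\in\mathrm{Null}(J_k)$.
3. Set $x_{k+1}=x_k+v_k+u_k$.

A *method* is a measurable rule that makes these choices for every possible sequence of estimates. It may use $g_0,\dots,g_k$, a random seed, all constants and tolerances, and the entire map $c$. Stepsizes are absorbed into $v_k$ and $u_k$.

ITSQP with exact solves belongs to this class. Its normal step satisfies (2.1) by [13, Lemma 3.2]. By convexity, multiplying that step by $\alpha_k\in[\nu,1]$ only replaces $\kappa$ by $\nu\kappa$. Variants with momentum, quasi-Newton matrices or adaptive tangential stepsizes also belong to the class.

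**Assumption 2.4.** For a given $\tau\in[0,1]$, every admissible step $v$ at every $x$ satisfies
$$\tau\,\nabla f(x)^Tv\le\|c\|-\|c+Jv\|.$$

This assumption is vacuous for $\tau=0$. For $H_k=I$, the merit parameter condition [13, Assumption 3.8] is this inequality along the run, with $\tau$ a fixed multiple of $\tau_{\min}$. Our hard problems satisfy it everywhere, while our upper bounds use it only for the steps taken.

## 3. Lower Bound Analysis

We choose constraints that force one coordinate $s$ to move at speed about $\delta$ for about $\delta^{-2}$ iterations. While $s$ travels a unit distance, a smooth objective can turn into an independent hard function of the other variables. If $1/\delta$ is a small multiple of $N$, each function disappears before the method can solve it. This continues for about $N^2$ iterations.

### 3.1. The constraints

Write $x=(s,z)$ with $s\in\mathbb R$. For $\delta\in(0,1]$, define
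$$c(s,z)=R(s)\,(\cos s,\ \sin s),\qquad R(s)=\tanh s+\tanh(\delta s),\qquad x_0=(2/\delta,\ 0).\tag{3.1}$$

**Lemma 3.1.** The map (3.1) meets the conditions on $c$ in Assumptions 2.1 and 2.3 with
$$(\kappa_c,\kappa_J,\Gamma,\bar\sigma)=(2,\ 3,\ 6,\ \sqrt3/2).$$
Its Jacobian has rank one, $\mathrm{Null}(J)$ is the $z$-space, and $J^Tc=0$ only at feasible points. For every method and every $k\le1/(3\omega\delta^2)$,
$$\delta s_k\in[1,2],\qquad a_k\ge\delta/10,\qquad s_k-s_{k+1}\ge\kappa\delta/10.$$

*Proof.* We have $|R|\le2$, $0<R'\le2$ and $|R''|\le2$. Moreover,
$$\|\partial_sc\|^2=R^2+R'^2,\qquad\|\partial_s^2c\|^2=(R''-R)^2+4R'^2.$$
These give the three upper bounds. With $t=\tanh s$, we have $R^2+R'^2\ge t^2+(1-t^2)^2\ge3/4$. Also $J^Tc=(RR',0)$, which vanishes only at $s=0$, where $c=0$.

Suppose $\delta s\in[1,2]$. Then $R\in[1.52,2]$, $\operatorname{sech}^2(\delta s)\in[0.07,0.42]$ and $\operatorname{sech}^2s\le s^{-2}\le\delta$. Hence $RR'\in[\delta/10,3\delta]$. Tangential steps do not change $s$, so (2.1) and (2.2) give
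$$\kappa\delta/10\le s_k-s_{k+1}\le3\omega\delta$$
whenever $\delta s_k\in[1,2]$. Induction on $k$ completes the proof. ∎

### 3.2. The objective

Let $E,T,d$ be positive integers with $E\delta\le1$. Let $\gamma>0$ and $\ell=T^{-1/2}$. The vector $z$ consists of blocks $z_{b,i}\in\mathbb R^d$, with $b\in\{0,1\}$ and $1\le i\le T$.

Fix two $C^\infty$ functions $\chi,\Psi:\mathbb R\to[0,1]$:

- $\chi=1$ on $[-\frac12,\frac12]$ and $\chi=0$ outside $(-1,1)$;
- $\Psi$ is nondecreasing, with $\Psi=0$ on $(-\infty,\frac14]$ and $\Psi=1$ on $[\frac12,\infty)$.

Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. For each *epoch* $j\in\{0,\dots,E\}$ and each *link* $i\in\{1,\dots,T\}$, take a vector $\theta_{j,i}\in\{\pm d^{-1/2}\}^d$. Set
$$\chi_j(s)=\chi\big(E(\delta s-1)-j\big),\qquad p_{j,0}=1,\qquad p_{j,i}(x)=\theta_{j,i}^T\,\rho(z_{j\bmod2,\,i}/\ell).$$
The objective is $f=h_0+\sum_{j,i}h_{j,i}$, where
$$h_0=\gamma\ell^2\sum_{b,i}\sqrt{1+\|z_{b,i}/\ell\|^2},\qquad h_{j,i}=-2\gamma\ell^2\,\chi_j(s)\,\Psi(p_{j,i-1})\,(1+p_{j,i}).\tag{3.2}$$

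**Lemma 3.2.** There is an absolute constant $C_0\ge1$ such that:

1. $f(x_0)-\inf f$, $\|\nabla f\|$ and $\|\nabla^2f\|$ are at most $C_0\gamma$;
2. $|\partial_sf|\le C_0\gamma E\delta$, and $\partial_sf=0$ unless $0<\delta s<3$;
3. adding a vector $\zeta$ to $\theta_{j,i}$ changes $\nabla h_{j,i}(x)$ by a linear function of $\zeta$, of norm at most $C_0\gamma\ell\|\zeta\|$.

*Proof.* All implied constants below are absolute. The map $\rho$ and its first two derivatives are bounded independently of $d$, and $\rho$ is the gradient of $\sqrt{1+\|y\|^2}$. Hence $\|\nabla h_0\|=\mathcal O(\gamma\ell\sqrt T)=\mathcal O(\gamma)$ and $\|\nabla^2h_0\|=\mathcal O(\gamma)$.

A derivative of $h_{j,i}$ of order $\alpha$ in $s$ and $\alpha'$ in $z$, with $\alpha+\alpha'\le2$, has norm $\mathcal O(\gamma\ell^{2-\alpha'}(E\delta)^\alpha)$. At most two epochs are active at any $s$. Each link involves at most two blocks, and each block occurs in at most two links of an epoch. Summing over the links therefore multiplies this bound by $\mathcal O(T)$, $\mathcal O(\sqrt T)$ or $\mathcal O(1)$ for $\alpha'=0,1,2$, respectively. Since $\ell^2T=1$ and $E\delta\le1$, the derivative bounds follow.

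The point $z=0$ minimizes $h_0$, and $\sum h_{j,i}\in[-8\gamma,0]$. This bounds the initial gap. The support claim follows from the definition of $\chi_j$. Finally, $h_{j,i}$ is affine in $\theta_{j,i}$, and the single-link estimate with $\zeta^T\rho$ in place of $1+p_{j,i}$ gives item 3. ∎

The next lemma shows that the gradient is large until the last link of the current epoch is reached.

**Lemma 3.3.** If $\chi_j(s)=1$ and $p_{j,T}(x)<\frac12$, then $\|P(x)\nabla f(x)\|\ge\gamma\ell/4$.

*Proof.* Let $i\ge1$ be the first index with $p:=p_{j,i}<\frac12$. Put $\theta=\theta_{j,i}$ and $w=\rho(z_{j\bmod2,\,i}/\ell)$, so that $p=\theta^Tw$ and $\|w\|<1$.

No other epoch of the same parity is active at $s$. The Jacobian of $\rho$ is $\sqrt{1-\|w\|^2}\,(I-ww^T)$. Hence the gradient of $f$ in this block is $\gamma\ell G$, where
$$G=w-\lambda(\theta-pw),\qquad\lambda=2\sqrt{1-\|w\|^2}\,\big[\Psi(p_{j,i-1})+\Psi'(p)(1+p_{j,i+1})\big].$$
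The second term in brackets is absent if $i=T$. The bracket is at least one, because $\Psi(p_{j,i-1})=1$. There are three cases.

- If $\|w\|^2\le\frac34$, then $\lambda\ge1$ and $\theta^TG=p-\lambda(1-p^2)\le p^2+p-1\le-\frac14$.
- If $\|w\|^2>\frac34$ and $p\le0$, then $w^TG=\|w\|^2-\lambda p(1-\|w\|^2)\ge\frac34$.
- If $\|w\|^2>\frac34$ and $p>0$, the part of $G$ orthogonal to $\theta$ is $(1+\lambda p)(w-p\theta)$. Its norm is at least $1/\sqrt2$.

In each case $\|G\|\ge\frac14$. ∎

### 3.3. The gradient estimates

Set $\sigma=\max\{1,\sqrt{MT}\}$ and $S=\lceil\sigma^2/64\rceil$. A *noisy copy* of $\theta$ is obtained by multiplying the coordinates of $\sigma\theta$ by independent signs of mean $1/\sigma$. It has mean $\theta$ and lies within $2\sigma$ of $\theta$. If $\sigma=1$, it equals $\theta$.

Let $\iota_j(x)$ be the largest $i\in\{0,\dots,T\}$ with $p_{j,i}(x)>\frac14$. Then $\nabla h_{j,i}(x)=0$ for all $i\ge\iota_j(x)+2$. The estimate at $x$ is
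$$g=\nabla h_0+\sum_{j=0}^E\Big(\sum_{i=1}^{\iota_j}\nabla h_{j,i}+\widetilde\nabla h_{j,\iota_j+1}\Big).\tag{3.3}$$
Here $\widetilde\nabla h_{j,i}$ is $\nabla h_{j,i}$ with $\theta_{j,i}$ replaced by a fresh noisy copy, and $\widetilde\nabla h_{j,T+1}=0$.

By Lemma 3.2(3), $g$ is unbiased. It is exact if $\sigma=1$. If $\sigma>1$ and $4C_0\gamma\le1$, then
$$\|g-\nabla f(x)\|\le2\cdot C_0\gamma\ell\cdot2\sigma\le\ell\sigma=\sqrt M.\tag{3.4}$$

**Lemma 3.4.** Let $\theta$ be uniform on $\{\pm d^{-1/2}\}^d$. Let $w$, with $\|w\|\le1$, be a function of $S-1$ noisy copies of $\theta$ and of independent randomness. Then $\mathbb P[\theta^Tw>\frac14]\le e^{-d/128}$.

*Proof.* Let $\mathbb Q$ be the law under which the copies are replaced by uniform elements of $\{\pm\sigma d^{-1/2}\}^d$, independent of everything else. Hoeffding's inequality gives $\mathbb Q[\theta^Tw>\frac14]\le e^{-d/32}$.

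The density $d\mathbb P/d\mathbb Q$ is a product of $(S-1)d$ factors. Under $\mathbb Q$, these factors are independent and equal $1\pm1/\sigma$ with equal probability. The second moment of the density is thus $(1+\sigma^{-2})^{(S-1)d}\le e^{d/64}$. By the Cauchy–Schwarz inequality, the probability in question is at most $(e^{-d/32}e^{d/64})^{1/2}$. ∎

Iteration $k$ *visits* epoch $j$ if $|E(\delta s_k-1)-j|<1$. Let $\pi_{j,k}$ be the number of visits to epoch $j$ before iteration $k$, divided by $S$ and rounded down.

**Lemma 3.5.** Draw the $\theta_{j,i}$ independently and uniformly, and run any method with the estimates (3.3). For every $K$, with probability at least $1-(E+1)T(K+1)e^{-d/128}$,
$$\iota_j(x_k)\le\pi_{j,k}\qquad\text{for all } j \text{ and all } k\le K.$$

*Proof.* Consider an auxiliary run with the same random variables. At iteration $k$, it uses (3.3) with $\iota_j$ replaced by the largest $i\le\min\{\pi_{j,k},T\}$ such that $p_{j,i}(x_k)>\frac14$. Until the last paragraph, all iterates and counters refer to this run.

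Fix $(j,i,k)$. Iterations that do not visit epoch $j$ use none of its vectors. While the counter of epoch $j$ is below $i$, the vector $\theta_{j,i}$ enters only through noisy copies. It does so only at visits during which the counter equals $i-1$. If $\pi_{j,k}<i$, at most $S-1$ such visits precede iteration $k$.

Whether an iteration is such a visit is known before its copy is drawn. We may therefore draw the copies for the first $S-1$ such visits in advance. The vector
$$w=\mathbf 1\{\pi_{j,k}<i\}\ \rho\big((z_k)_{j\bmod2,\,i}/\ell\big)$$
is then a function of these copies and of independent randomness. Indeed, one can simulate the run until iteration $k$ or the $S$-th such visit, and if that visit precedes iteration $k$, then $w=0$. Lemma 3.4 gives
$$\mathbb P\big[\pi_{j,k}<i\ \text{ and }\ p_{j,i}(x_k)>\tfrac14\big]\le e^{-d/128}.$$

Take a union bound over $(j,i,k)$. Outside the exceptional event, the replaced indices equal $\iota_j(x_k)$ for all $k\le K$. By induction the auxiliary and true runs then coincide, and the claim holds. ∎

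### 3.4. The lower bound

**Theorem 3.6.** For each $r\in(0,1]$ there is $\gamma_*>0$ with the following property. Let $\kappa=r\omega$, $M\ge0$, $\tau\in[0,1]$ and $0<\epsilon_L\le\gamma_*$, and suppose $\kappa N\ge1/\gamma_*$. For every method there is a problem, in sufficiently high dimension, on which with probability at least $3/4$,
$$\|P_k\nabla f_k\|>\epsilon_L\qquad\text{for all }k\le\gamma_*\,N\min\{\kappa N,\ 1/\tau\}.$$
The problem has constraints (3.1). It satisfies Assumptions 2.1–2.4 with $\Delta=L=\kappa_g=1$ and the constants of Lemma 3.1. Its noise satisfies $\|g_k-\nabla f_k\|^2\le M$ surely.

*Proof.* Choose
$$\gamma=\frac r{102\,C_0},\qquad T=\Big\lfloor\frac{\gamma^2}{64\epsilon_L^2}\Big\rfloor,\qquad N_0=ST,$$
$$E=\Big\lfloor\min\Big\{\frac{\kappa N_0}{40},\frac1\tau\Big\}\Big\rfloor,\qquad\delta^2=\frac{40}{\kappa EN_0}.$$
Since $N_0\ge\max\{T,MT^2/64\}$, the ratio $N_0/N$ is bounded below in terms of $r$ alone. For small $\gamma_*$ we therefore have $T\ge3$ and $E\ge1$. Also $(E\delta)^2=40E/(\kappa N_0)\le1$.

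*The assumptions hold.* Assumptions 2.1–2.3 follow from Lemmas 3.1 and 3.2 and from (3.4). For Assumption 2.4, let $v$ be admissible at $x$, so that $v$ lies along the $s$-axis. If $\delta s\notin(0,3)$, then $\nabla f^Tv=0$ and the inequality holds. Otherwise,
$$\|J^Tc\|/\|c\|=R'(s)\ge\delta\operatorname{sech}^23\ge\delta/102.$$
Since $\tau E\le1$, Lemma 3.2(2) and (2.1) give
$$\tau\nabla f^Tv\le C_0\gamma\delta\,\omega\|J^Tc\|=\frac{\kappa\delta}{102}\|J^Tc\|\le\kappa\frac{\|J^Tc\|^2}{\|c\|}\le\|c\|-\|c+Jv\|.$$

*No epoch is solved.* Let
$$K=\lfloor1/(3\omega\delta^2)\rfloor=\lfloor rEN_0/120\rfloor.$$
By Lemma 3.1, for $k\le K$ the number $E(\delta s_k-1)$ lies in $[0,E]$ and falls by at least $\kappa E\delta^2/10=4/N_0$ per iteration. Each epoch is thus visited at most $N_0/2+1<ST$ times. Hence $\pi_{j,k}<T$ for all $j$ and all $k\le K$.

None of $E$, $T$ and $K$ depends on $d$. Take $d$ so large that the event in Lemma 3.5 has probability at least $3/4$. On this event, $p_{j,T}(x_k)\le\frac14$ for all $j$ and all $k\le K$. For each such $k$, the integer $j$ nearest to $E(\delta s_k-1)$ has $\chi_j(s_k)=1$. Lemma 3.3 then yields
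$$\|P_k\nabla f_k\|\ge\gamma\ell/4\ge2\epsilon_L.$$

By averaging, some fixed choice of the $\theta_{j,i}$ achieves probability at least $3/4$. Finally, $E\ge\frac12\min\{\kappa N_0/40,1/\tau\}$, so $K$ covers the stated range when $\gamma_*$ is small. ∎

The bound weakens as $\kappa$ decreases, which suggests damping the normal step. Damping, however, slows progress on the constraints.

**Corollary 3.7.** For $\epsilon_c\le1/20$, every method needs more than $1/(1200\,\omega\epsilon_c^2)$ iterations in the worst case to reach $a_k\le\epsilon_c$. If $\tau=0$ and $r=\kappa/\omega$ is fixed, then reaching $(\epsilon_c,\epsilon_L)$-stationarity with probability $1/2$ takes $\Omega(N/\epsilon_c)$ iterations for small tolerances. This holds even if $\kappa$ is chosen as a function of the tolerances.

*Proof.* The first claim is Lemma 3.1 with $\delta=20\epsilon_c$ and $f=0$. If $\kappa N<1/\gamma_*$, that bound is already $\Omega(N/\epsilon_c^2)$. Otherwise Theorem 3.6 gives $\Omega(\kappa N^2)$, and the geometric mean of the two bounds is $\Omega(N/\epsilon_c)$. ∎

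For $\epsilon_c=\epsilon_L^2$, the guarantee of [13] is $\mathcal O(\epsilon_L^{-4})$. With $M>0$ and no merit parameter bound, no constant damping does better than order $\epsilon_L^{-6}$.

## 4. Convergence Analysis

Throughout this section, Assumptions 2.1–2.4 hold and
$$\Lambda\omega^2\le\kappa/2,\qquad\Lambda:=\kappa_J^2+\Gamma\kappa_c.\tag{4.1}$$
Multiplying a normal step by $\nu\le1$ turns $(\kappa,\omega)$ into $(\nu\kappa,\nu\omega)$. Thus (4.1) is a bound on the normal stepsize, like the one in [13]. The letter $C$ denotes constants independent of $K$, $\tau$, $n$ and $m$.

To cover inexact solves, we allow an error $e_k$ in the step, and we write
$$x_{k+1}=x_k+v_k+u_k+e_k,\qquad q_k:=\|u_k\|^2+\|e_k\|.$$
Sums run over $0\le k<K$. We set
$$Q_1=\sum q_k,\qquad Q_2=\sum q_k^2,\qquad W=\min\{\sqrt K,\ 1/\tau\}.$$

### 4.1. Preliminary results

The analysis in [13] charges a tangential step an increase of order $\|u_k\|^2$ in the violation. Under Assumption 2.3, we reduce the net charge to order $\|u_k\|^4$, which permits longer steps.

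**Lemma 4.1.** The maps $P$ and $\Pi$ are Lipschitz with constant $2\Gamma/\bar\sigma$. For every $x$ and every $u\in\mathrm{Null}(J(x))$, there is a point $\hat x$ with
$$c(\hat x)=c(x),\qquad\Pi(\hat x)=\Pi(x),\qquad\|\hat x-x\|\le\|u\|,\qquad\|\hat x-x-u\|\le\frac{\Gamma}{2\bar\sigma}\|u\|^2.$$

*Proof.* Let primes denote evaluation at a second point $x'$. The matrix $(I-\Pi)\Pi'=(I-\Pi)(J'-J)J'^+$ has norm at most $\Gamma\|x-x'\|/\bar\sigma$. The same holds with the two points exchanged. Now use $\Pi'-\Pi=(I-\Pi)\Pi'-\Pi(I-\Pi')$. Applying this argument to $J^T$ handles $P$.

Solve $\dot y=P(y)u$ with $y(0)=x$, and put $\hat x=y(1)$. Then $c(y(t))$ is constant and $\|\dot y\|\le\|u\|$. Moreover,
$$\|\dot y-u\|=\|J(y)^+(J(y)-J(x))u\|\le\Gamma t\|u\|^2/\bar\sigma.$$
Integration gives both distance bounds.

Singular values are continuous, so Assumption 2.3 makes the rank of $J$ constant. By the constant rank theorem, each point has a neighborhood whose image under $c$ is an embedded $C^1$ submanifold. Its tangent space at $c(y)$ is $\mathrm{Range}(J(y))$. Since $c(y(t))$ is constant, $\Pi(y(t))$ is locally constant in $t$, and hence constant. ∎

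**Lemma 4.2.** On every run, $\sum a_k^2\le C(1+Q_2)$.

*Proof.* Put $b_k=\|\Pi_kc_k\|$, so that $\bar\sigma b_k\le a_k\le\kappa_Jb_k$. Let $\hat x_k$ be the point given by Lemma 4.1 for $(x_k,u_k)$. Then
$$x_{k+1}=\hat x_k+v_k+\hat e_k,\qquad\|\hat e_k\|\le Cq_k.\tag{4.2}$$
Since $\nabla\psi(\hat x_k)=J(\hat x_k)^T\Pi_kc_k$, we have
$$\|\nabla\psi(\hat x_k)\|\le Ca_k,\qquad\|\nabla\psi(\hat x_k)-\nabla\psi_k\|\le C\sqrt{q_k}\,a_k.$$

For any $x$ and $w$, expanding the square gives $\psi(x+w)\le\psi(x)+\nabla\psi(x)^Tw+\frac\Lambda2\|w\|^2$. We apply this at $\hat x_k$ and use (2.2):
$$\psi_{k+1}\le\psi_k-\kappa a_k^2+\Lambda\omega^2a_k^2+C\big(\sqrt{q_k}\,a_k^2+a_kq_k+q_k^2\big).$$
Because $a_k\le\kappa_J\kappa_c$, we have $\sqrt{q_k}\,a_k^2\le C\sqrt{q_k}\,a_k^{3/2}$. Young's inequality and (4.1) now give
$$\psi_{k+1}\le\psi_k-\tfrac\kappa4a_k^2+Cq_k^2.$$
Summing over $k$ proves the claim. ∎

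**Lemma 4.3.** On every run, $-\sum\nabla f_k^Tu_k\le C\big(Q_1+W(1+Q_2)\big)$.

*Proof.* Smoothness gives $f_{k+1}\le f_k+\nabla f_k^T(v_k+u_k)+C(a_k^2+q_k)$. By Lemma 4.2 and $W\ge1$, it suffices to prove the stated bound for $\sum\nabla f_k^Tv_k$.

First, by the Cauchy–Schwarz inequality,
$$\sum\nabla f_k^Tv_k\le\kappa_g\omega\sum a_k\le C\sqrt K\,(1+Q_2).$$
It remains to prove the bound with $1/\tau$ in place of $W$, for $\tau>0$. We treat nearly feasible iterates separately from the others.

By (4.2) and Lemma 4.1,
$$\|c_{k+1}-c_k\|+\|\Pi_{k+1}-\Pi_k\|\le C(a_k+q_k),\qquad\text{and so}\qquad b_{k+1}\le C(a_k+q_k).\tag{4.3}$$
By (2.1),
$$\|\Pi_k(c_k+J_kv_k)\|^2=b_k^2-\big(\|c_k\|^2-\|c_k+J_kv_k\|^2\big)\le b_k^2-\kappa\bar\sigma a_kb_k.$$
Hence $\|\Pi_k(c_k+J_kv_k)\|\le b_k-\frac12\kappa\bar\sigma a_k$. We also have $\|c_{k+1}-c_k-J_kv_k\|\le C(a_k^2+q_k)$.

Put $D_k=a_k^2+q_k+q_k^2$. These estimates give, for some constant $C_1>0$,
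$$\begin{aligned}b_{k+1}&\le\|\Pi_kc_{k+1}\|+\|\Pi_{k+1}-\Pi_k\|\,\|c_{k+1}\|\\&\le b_k-\tfrac12\kappa\bar\sigma a_k+C_1\|c_k\|a_k+CD_k.\end{aligned}$$
Let $c_*=\kappa\bar\sigma/(8C_1)$ and $\varphi_k=\max\{2c_*-\|c_k\|,0\}$. Whenever $\varphi_k>0$, we have $C_1\|c_k\|\le\kappa\bar\sigma/4$. Together with (4.3), this yields
$$b_{k+1}\varphi_{k+1}\le b_{k+1}\varphi_k+b_{k+1}\|c_{k+1}-c_k\|\le b_k\varphi_k-\tfrac14\kappa\bar\sigma a_k\varphi_k+CD_k.$$
We sum over $k$ and apply Lemma 4.2. Since $\varphi_k\ge c_*$ when $\|c_k\|\le c_*$,
$$\sum_{k:\ \|c_k\|\le c_*}\nabla f_k^Tv_k\le C\sum a_k\varphi_k\le C(1+Q_1+Q_2).$$

At all other iterations, Assumption 2.4 and (2.2) give
$$\tau\nabla f_k^Tv_k\le-v_k^TJ_k^Tc_k/\|c_k\|\le\omega a_k^2/c_*.$$
By Lemma 4.2, these iterations contribute at most $C(1+Q_2)/\tau$. ∎

### 4.2. Complexity results

Set $\beta=\sqrt{W/K}=\min\{K^{-1/4},(\tau K)^{-1/2}\}$. We use four tangential rules. In (b)–(d) we take $e_k=0$, and a zero vector is normalized to zero.

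- **(a)** If $\mathbb E_k\|g_k-\nabla f_k\|^4\le C$, take $u_k=-\beta P_kg_k$ and allow $\|e_k\|\le C\beta^2$.
- **(b)** If $W^3\le K$, take $u_k=-\beta P_k\hat g_k$, where $\hat g_k=g_k\min\{1,\beta^{-1/2}/\|g_k\|\}$.
- **(c)** If $W^3\ge K$, take $u_k=-\beta^{3/2}P_k\bar g_k/\|P_k\bar g_k\|$, where $\bar g_0=g_0$ and $\bar g_k=(1-\beta)\bar g_{k-1}+\beta g_k$.
- **(d)** If $M=0$, take $u_k=-\beta P_k\nabla f_k/\|P_k\nabla f_k\|$.

Rule (a) covers ITSQP with $H_k=I$, $\alpha_k=\nu$ and $\beta_k=\beta/\nu$, including its inexact version. Indeed, a tangential solve with residuals $(\rho_k,r_k)$ returns $-P_kg_k+P_k\rho_k+J_k^+r_k$, and the termination test of [13] makes both residuals $\mathcal O(\beta)$.

Rules (b) and (c) together remove the fourth moment condition. Rule (b) is standard gradient clipping. Rule (c) and its error estimate follow Cutkosky and Mehta [7].

**Theorem 4.4.** Let Assumptions 2.1–2.4 and (4.1) hold. Each rule, under its stated condition, gives
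$$\frac1K\sum\mathbb E\|J_k^Tc_k\|^2\le\frac CK,\qquad\frac1K\sum\mathbb E\|P_k\nabla f_k\|\le\begin{cases}C(W/K)^{1/4}&\text{for (a), (b), (c)},\\ C(W/K)^{1/2}&\text{for (d)}.\end{cases}$$

*Proof.* For every rule, $\mathbb EQ_1\le CK\beta^2=CW$. For (a), (c) and (d),
$$\mathbb EQ_2\le CK\beta^4=CW^2/K\le C.$$
For (b), we have $\mathbb E_k\|\hat g_k\|^4\le C/\beta$, so $\mathbb EQ_2\le CK\beta^3=C(W^3/K)^{1/2}\le C$. Lemma 4.2 now gives the first claim, and Lemma 4.3 gives
$$-\frac1K\sum\mathbb E[\nabla f_k^Tu_k]\le C\beta^2.\tag{4.4}$$

For (a), $-\mathbb E_k[\nabla f_k^Tu_k]=\beta\|P_k\nabla f_k\|^2$. For (b), the bias satisfies $\|\mathbb E_k\hat g_k-\nabla f_k\|\le\sqrt\beta\,\mathbb E_k\|g_k\|^2$, and so
$$-\mathbb E_k[\nabla f_k^Tu_k]\ge\tfrac\beta2\|P_k\nabla f_k\|^2-C\beta^2.$$
In both cases, (4.4) and Jensen's inequality give the bound $C\sqrt\beta$. For (d), $-\nabla f_k^Tu_k=\beta\|P_k\nabla f_k\|$, so (4.4) gives the bound $C\beta$.

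For (c), put $\varepsilon_k=\bar g_k-\nabla f_k$. Then
$$-\nabla f_k^Tu_k\ge\beta^{3/2}\big(\|P_k\nabla f_k\|-2\|\varepsilon_k\|\big).\tag{4.5}$$
Unrolling the recursion for $\bar g_k$ gives
$$\varepsilon_k=(1-\beta)^k\varepsilon_0+\sum_{i=1}^k(1-\beta)^{k-i}\big[\beta(g_i-\nabla f_i)+(1-\beta)(\nabla f_{i-1}-\nabla f_i)\big].$$
The martingale part of the sum has second moment at most $\beta M$. Also $\|x_i-x_{i-1}\|\le\beta^{3/2}+\omega a_{i-1}$, and $\sum a_k\le C\sqrt K$. Therefore
$$\frac1K\sum\mathbb E\|\varepsilon_k\|\le\frac{\sqrt M}{\beta K}+\sqrt{\beta M}+\frac L\beta\Big(\beta^{3/2}+\frac C{\sqrt K}\Big)\le C\sqrt\beta.$$
The last step holds because $W^3\ge K$ is equivalent to $K^{-1/2}\le\beta^{3/2}$. Combining this estimate with (4.4) and (4.5) completes the proof. ∎

**Corollary 4.5.** Fix $M\ge0$ and constants
$$\Delta,L,\kappa_g\ge1,\qquad\kappa_c\ge2,\qquad\kappa_J\ge3,\qquad\Gamma\ge6,\qquad0<\bar\sigma\le\sqrt3/2.$$
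In place of (4.1), fix any $0<\kappa\le1/(8\Lambda)$ and $\omega\ge2\kappa$. Let $K^*$ be the least budget within which some method produces an $(\epsilon_c,\epsilon_L)$-stationary iterate with probability at least $1/2$, on every problem of any dimension satisfying Assumptions 2.1–2.4. For small tolerances, uniformly in $\tau\in[0,1]$,
$$K^*=\Theta\big(\epsilon_c^{-2}+N\min\{N,\ 1/\tau\}\big).$$

*Proof.* The lower bound follows from Theorem 3.6 and Corollary 3.7.

For the upper bound, take $v=-2\kappa J^Tc$. Then
$$\|c\|(\|c\|-\|c+Jv\|)\ge\tfrac12\big(\|c\|^2-\|c+Jv\|^2\big)\ge2\kappa(1-\kappa\kappa_J^2)\|J^Tc\|^2\ge\kappa\|J^Tc\|^2.$$
This step is admissible with $\omega$ replaced by $2\kappa$, and that pair of parameters satisfies (4.1).

Use rule (d) if $M=0$, and rule (b) or (c) otherwise. Apply Markov's inequality to Theorem 4.4 at a uniformly random index. It suffices that $K\epsilon_c^2$ and $K/(WN)$ exceed a large constant. Since $K/W=\max\{\sqrt K,\tau K\}$, the result follows. ∎

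## 5. The Case Without a Singular Value Bound

When $\tau=0$, Assumption 2.3 cannot simply be dropped. The following obstruction applies even to a method that knows $f$ completely.

**Theorem 5.1.** For all $0<\kappa\le\omega$, there are $C^\infty$ functions $f:\mathbb R^3\to\mathbb R$ and $c:\mathbb R^3\to\mathbb R^3$, a nonempty open cone $\mathcal C$, and $\epsilon_0>0$ with the following properties.

1. The objective is bounded, $\kappa_g,L,\kappa_J,\Gamma\le1$, and $\|c\|^2-1$ is a positive definite quadratic form.
2. For every $\epsilon>0$, there are $(\epsilon,0)$-stationary points arbitrarily close to the origin.
3. No run of Algorithm 2.1 started in $\mathcal C$ contains an $(\epsilon_0,\epsilon_0)$-stationary iterate.
4. Although $c$ is unbounded, every run with bounded tangential steps is bounded. For such a run, the bounds of Assumption 2.1 hold on a ball containing the iterates.

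*Proof.* With $r=\kappa/\omega$, set
$$\lambda=\tfrac r4\min\{1,1/\omega\},\quad h=\omega\lambda,\quad A=\tfrac{r^2}{64},\quad B=\tfrac r{16},\quad\xi=\tfrac{rh}8.$$
Write $x=(t,z)\in\mathbb R\times\mathbb C$ and define
$$V=t^2+A|z|^2,\qquad\mathcal C=\{|t|<B|z|\},\qquad\vartheta=\arg z-\frac t{\xi B\sqrt V}.$$
Let $\Xi:\mathbb R^3\setminus\{0\}\to[0,1]$ be smooth and homogeneous of degree zero. Choose it equal to one on $\mathcal C$ and zero near the $t$-axis. For a small $\mu>0$, put
$$w=\mu\,e^{-1/V}\,\Xi\,e^{i\vartheta},\qquad c=\big(\sqrt{1+\lambda V-|w|^2},\ \operatorname{Re}w,\ \operatorname{Im}w\big),\qquad f=\arctan t,$$
with $w(0)=0$.

*Item 1.* The factor $\Xi e^{i\vartheta}$ is smooth away from the origin and homogeneous of degree zero. The factor $e^{-1/V}$ is flat at the origin. Thus $w$ is $C^\infty$, and it and its first two derivatives are uniformly $\mathcal O(\mu)$. As $\mu\to0$, the difference $c-(\sqrt{1+\lambda V},0,0)$ tends to zero uniformly together with two derivatives. The gradient and Hessian of $\sqrt{1+\lambda V}$ have norm at most $1/2$. Since $\|c\|^2=1+\lambda V$, item 1 holds for small $\mu$.

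*Item 2.* We have $J^Tc=\lambda(t,Az)$. At a point $(t,0)$ with $t\ne0$, this vector is parallel to $\nabla f$. Hence $P\nabla f=0$ there, while $\|J^Tc\|=\lambda|t|$.

*Item 3.* We first show that no step leaves $\mathcal C$. On $\mathcal C$, the first component of $c$ is a function of $V$, and $dw=w\,(dV/V^2+i\,d\vartheta)$. Therefore $\mathrm{Null}(J)$ is the line $\ker dV\cap\ker d\vartheta$.

This line is unchanged under positive scaling of $x$. The inequalities $\|v\|\le\omega\|J^Tc\|$ and $-v^TJ^Tc\ge\kappa\|J^Tc\|^2$ are unchanged when $x$ and $v$ are scaled together. We use nothing else about the step, so we may assume $|z|=1$.

In cylindrical coordinates, the null space is spanned by
$$d=e_\phi+\xi B\sqrt V\,\big(e_t-(t/A)e_r\big).$$
Since $A\le V\le1$ and $B^2/A=1/4$, we have
$$\xi B\sqrt A\le d_t\le\xi B,\qquad|d_r|\le\xi,\qquad\|d\|\le2.$$

Let $D=\sqrt{t^2+A^2}\le2B$. An admissible step $v=(v_t,v_z)$ satisfies
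$$\|v\|\le hD\le\xi,\qquad tv_t\le-rhD^2+AhD.$$
There are two cases.

- If $|t|\ge B/2$, then $A\le r|t|/2$. Hence $tv_t\le-rht^2/2=-4\xi t^2$, and $|v_t|\le|t|$ because $h\le1/4$.
- If $|t|<B/2$, then $D\le B$, and so $|t+v_t|\le3B/4$.

In both cases $|t+v_t|\le(1-4\xi)B$. For any tangential step $\alpha d$ with $\alpha\in\mathbb R$, the new point $(t^+,z^+)$ therefore satisfies
$$|t^+|/B\le1-4\xi+\xi|\alpha|,\qquad|z^+|\ge\sqrt{1+\alpha^2}-\xi-\xi|\alpha|.$$
Since
$$1-3\xi+2\xi|\alpha|\le(1-\xi)\max\{1,|\alpha|\}<\sqrt{1+\alpha^2},$$
the new point lies in $\mathcal C$.

At every point of $\mathcal C$, the bounds on $d$ give $\|P\nabla f\|\ge\xi B\sqrt A/(2(1+t^2))$. We also have $\|J^Tc\|\ge\lambda|t|$. Considering $|t|\le1$ and $|t|>1$ separately proves item 3 for any $\epsilon_0<\min\{\lambda,\xi B\sqrt A/4\}$.

*Item 4.* The function $\psi=(1+\lambda V)/2$ is quadratic with Hessian at most $\lambda I$, and $\lambda\omega^2\le\kappa/4$. Hence
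$$\psi_{k+1}\le\psi_k-\tfrac\kappa2a_k^2+\tfrac\lambda2\|u_k\|^2.$$
Since $a_k^2\ge\lambda^2AV_k$, we get $V_{k+1}\le(1-\kappa\lambda A)V_k+\|u_k\|^2$. So $V_k$ is bounded whenever $u_k$ is. ∎

## 6. Conclusion

We determined the complexity of methods that take a Cauchy-type normal step at every iteration, under a global lower bound on the nonzero singular values of the Jacobian. The merit parameter enters exactly through the factor $\min\{N,1/\tau\}$. Its appearance in the guarantees of O'Neill and Tang is therefore unavoidable, whatever the tangential step. Under bounded fourth moments, their method is optimal in the stochastic setting once its stepsizes are retuned.

For $\tau>0$ without the singular value bound, the dependence on $\tau$ remains open between our factor $\tau^{-1}$ and the factor $\tau^{-2}$ of [13]. Our lower bound also needs high dimension. It does not cover methods that skip normal steps, shrink them adaptively toward zero, or sample gradients away from the iterates.

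## References

[1] A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. J. Wainwright, *Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization*, IEEE Trans. Inform. Theory, 58 (2012).

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).

[3] A. S. Berahas, F. E. Curtis, M. J. O'Neill, and D. P. Robinson, *A stochastic sequential quadratic optimization algorithm for nonlinear equality constrained optimization with rank-deficient Jacobians*, Math. Oper. Res., 49 (2024); arXiv:2106.13015.

[4] A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou, *Sequential quadratic optimization for nonlinear equality constrained stochastic optimization*, SIAM J. Optim., 31 (2021).

[5] O. Besbes, Y. Gur, and A. Zeevi, *Non-stationary stochastic optimization*, Oper. Res., 63 (2015).

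[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[7] A. Cutkosky and H. Mehta, *Momentum improves normalized SGD*, Proc. ICML, 2020.

[8] S. Ghadimi and G. Lan, *Stochastic first- and zeroth-order methods for nonconvex stochastic programming*, SIAM J. Optim., 23 (2013).

[9] Q. Lin, R. Ma, and Y. Xu, *Inexact proximal-point penalty methods for constrained non-convex optimization*, arXiv:1908.11518.

[10] Z. Lu, S. Mei, and Y. Xiao, *Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees*, arXiv:2409.09906.

[11] E. O. Omojokun, *Trust region algorithms for optimization with nonlinear equality and inequality constraints*, Ph.D. thesis, University of Colorado, Boulder, 1989.

[12] M. J. O'Neill, *A two stepsize SQP method for nonlinear equality constrained stochastic optimization*, arXiv:2408.16656.

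[13] M. J. O'Neill and A. Tang, *Complexity of an inexact stochastic SQP algorithm for equality constrained optimization*, arXiv:2604.14351.

[14] D. Sarkar and V. Aggarwal, *Non-expansive two-time-scale stochastic approximation: a fixed-schedule one-quarter barrier and bias-corrected acceleration*, arXiv:2607.13414.
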